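# Predicting Gauss–Seidel Performance on Random Least Squares: Exact Rates and a $\kappa^{3/4}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic coordinate descent can be far slower than gradient descent in the worst case, yet it is usually faster in practice. Sun and Ye asked for an analysis that explains this. We give one for least squares with $n$ samples and $N$ independent isotropic features, where $N/n\to\gamma\neq1$. For every step size in $(0,2)$, we determine the limiting loss after any number of sweeps and its exact exponential rate. With unit step, the error contracts by $\exp(-\frac12(\sqrt\gamma-\sqrt{\gamma_*})^2)$ per sweep, where $\gamma_*\ne\gamma$ solves $\gamma_*e^{-\gamma_*}=\gamma e^{-\gamma}$. For every $\gamma$, this beats both optimally tuned gradient descent and randomized coordinate descent. With the best over-relaxation, the number of sweeps per digit grows as $\kappa^{3/4}$ in the condition number $\kappa$, and we find the sharp constants. The same results hold for the cyclic Kaczmarz method.

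## 1 Introduction

Coordinate updates are among the oldest methods for least squares. The *Jacobi* rule (JC), which is gradient descent, moves all coordinates at once. The *Gauss–Seidel* rule (GS), which is cyclic coordinate descent, moves them one at a time in a fixed order. With a general step size, GS is successive over-relaxation (SOR). *Randomized coordinate descent* (RC) draws each coordinate at random.

Worst-case theory ranks GS last. Sun and Ye (2021) show that it can be slower than JC by a factor of order $N$, and slower than RC by a factor of order $N^2$. In almost all of their experiments on random matrices, however, GS is much faster than JC. They ask what kind of analysis can explain this, and observe that smoothed analysis cannot. A related gap concerns the step size. Young (1971) gives the best relaxation for consistently ordered matrices, but dense Gram matrices do not have that structure.

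An average-case analysis is the natural candidate, and it faces two obstacles. The GS iteration matrix is non-normal and is not a function of the Hessian, so the Marchenko–Pastur law does not determine its behavior. Moreover, each sweep reuses the same data, so independence is lost after the first sweep.

A related comparison of GS and JC is the cross-curvature analysis of Zhu et al. (2026). They express the effect of fresh updates through the off-diagonal Hessian blocks, and carry it across iterations by a recursion with an inherited term and a forcing term. Their formulas need a small step $\eta$, a horizon of order $1/\eta$, and the observed trajectory. We derive a recursion of similar form for the generating function of all sweeps, switching on one coordinate at a time. The cross-curvature terms then sum exactly, and on random data the forcing is nearly a martingale. Our contributions are as follows.

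- We determine the limiting loss at every iteration, and its exact rate, for every $\eta\in(0,2)$ (Theorem 1). The rate also gives a bound for all starting points and all iterations at finite size.
- We prove that unit-step GS is strictly faster than optimally tuned JC and than unit-step RC at every aspect ratio (Corollary 1).
- We find the best step size as $\kappa\to\infty$. Its rate is of order $\kappa^{-3/4}$, while JC and RC remain at order $\kappa^{-1}$ (Theorems 3 and 4).

## 2 Related Work

**Coordinate descent methods.** Strohmer and Vershynin (2009) and Leventhal and Lewis (2010) prove linear rates for randomized updates. The general bounds for cyclic updates lose a factor $\log^2N$ (Oswald, 1994; Sun and Ye, 2021). Reordering can remove this factor (Oswald and Zhou, 2017). None of these bounds shows that GS beats JC. Gürbüzbalaban et al. (2017) show that GS beats RC on a structured class of M-matrices. Recht and Ré (2012) compare sampling with and without replacement on random data within one pass.

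**Average-case theory of iterative methods.** Exact high-dimensional dynamics are known for gradient and momentum methods (Pedregosa and Scieur, 2020) and for stochastic gradients with independent sampling (Paquette et al., 2021). Those analyses reduce to the Hessian spectrum. We are not aware of an earlier exact rate for cyclic single-coordinate updates on random least squares.

**Random matrix tools.** Adding rank-one terms one at a time and following characteristics goes back to Marchenko and Pastur (1967). Von Soosten and Warzel (2019) use martingales along characteristics. Our map $Z$ has the form of the free multiplicative Poisson transform (Bercovici and Voiculescu, 1992). Describing a spectral region by the lifetime of an ODE follows Driver et al. (2022), who treat free multiplicative Brownian motion. We combine these ideas to bound the resolvent of the finite GS matrix.

## 3 Preliminaries

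### 3.1 Coordinate Updates for Least Squares

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\operatorname{spr}$ for the spectral radius, and $\tau(M)=\operatorname{tr}(M)/n$. Consider
$$\mathcal L(\theta)=\tfrac12\|X\theta-y\|^2,\qquad X=[x_1,\dots,x_N]\in\mathbb R^{n\times N},\qquad \|x_i\|=1.$$
The residual is $r=X\theta-y$ and the gradient is $g=X^\top r$. The Hessian is $H=X^\top X=I+L+L^\top$, with $L$ strictly lower triangular. Let $\Pi$ be the orthogonal projection onto the range of $X$, and let $\mathcal E^k=\mathcal L(\theta^k)-\min\mathcal L$.

**Definition 1 (Update rules).** One iteration with step size $\eta$ is defined as follows.

- **JC** replaces $\theta$ by $\theta-\eta g$.
- **GS** replaces $\theta_i$ by $\theta_i-\eta\tilde g_i$ for $i=1,\dots,N$, where $\tilde g_i$ is the partial derivative at the partially updated point.
- **RC** makes $N$ such single-coordinate updates, with independent uniform indices.

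**Lemma 1 (Exact cross-curvature identity).** Let $\eta\in(0,2)$, $T_i=(I-\eta x_ix_i^\top)\cdots(I-\eta x_1x_1^\top)$ and $T=T_N$. One GS sweep maps $r$ to $Tr$, and
$$\tilde g=(I+\eta L)^{-1}g,\qquad \|r\|^2-\|Tr\|^2=\eta(2-\eta)\|\tilde g\|^2 .$$
The matrix $T$ commutes with $\Pi$ and is the identity on $\ker\Pi$. Hence $\mathcal E^k=\frac12\|T^k\Pi r^0\|^2$.

This classical identity is the all-orders form, for quadratics, of the one-step expansion of Zhu et al. The proof is in Appendix A. The error of the relaxed Kaczmarz method for a consistent system with matrix $X^\top$ also evolves by $T$, so our results apply to it as well.

### 3.2 Random Designs

**Assumption 1.** Fix $\gamma>0$ with $\gamma\ne1$, and let $N=\lfloor\gamma n\rfloor$. The columns $x_i$ are i.i.d. unit vectors with the following properties.

- **(A1)** $\mathbb E\,x_ix_i^\top=I/n$.
- **(A2)** For every $p\ge2$ and $M\in\mathbb C^{n\times n}$, $\mathbb E|x_i^\top Mx_i-\tau(M)|^p\le C_p(\|M\|_F/n)^p$, with $C_p$ independent of $n$ and $M$.
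- **(A3)** The largest and the $\min(n,N)$-th largest eigenvalues of $H$ converge in probability to $\mu_+=(1+\sqrt\gamma)^2$ and $\mu_-=(1-\sqrt\gamma)^2$.

Gaussian matrices and random sign matrices with normalized columns satisfy this assumption, by the standard quadratic-form inequality and the Bai–Yin theorem (Bai and Silverstein, 2010). The limiting condition number is $\kappa=\mu_+/\mu_-$. As $\gamma\to1$, $\kappa\sim16/(1-\gamma)^2$.

## 4 The Main Theorem

This section states and interprets the results. The proofs are in Appendices A–E. A *rate* $s$ means that the error decays like $e^{-sk}$ and the excess loss like $e^{-2sk}$.

### 4.1 Main Result

For $u\in\mathbb C$ define
$$\beta=1-\frac u\eta,\qquad \alpha=\beta+u,\qquad t_*(u)=\int_0^\infty\frac{dv}{(|\alpha|^2+v)(|\beta|^2+v)}\in(0,\infty].$$
Thus $1/t_*$ is the logarithmic mean of $|\alpha|^2$ and $|\beta|^2$. The function $t_*$ is continuous and tends to $0$ at infinity. It satisfies $t_*(0)=1$ and $t_*(\eta)=\infty$. So $\mathcal D=\{u:t_*(u)>\gamma\}$ is open, bounded and nonempty, and $0\notin\partial\mathcal D$. Put
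$$\boxed{\,s(\gamma,\eta)=\gamma\Big(\frac1\eta-\frac12\Big)\operatorname{dist}(0,\partial\mathcal D)^2>0.\,}$$

**Theorem 1 (Main Theorem).** Let Assumption 1 hold, let $\eta\in(0,2)$, and write $s=s(\gamma,\eta)$.

**(a)** For every $\nu>0$, with probability tending to one,
$$\|T^k\Pi\|\le n^\nu e^{-(s-\nu)k}\qquad\text{for all }k\ge0 .$$
In particular, $\operatorname{spr}(T\Pi)\le e^{-s}+o(1)$ in probability.

**(b)** Let $\theta^0=0$, and let $y$ be uniform on the unit sphere and independent of $X$. For every $k$, the GS value $2\mathcal E^k$ converges in probability to the constant $\ell_k$ determined by (4) below. Moreover,
$$\limsup_{k\to\infty}\ell_k^{1/(2k)}=e^{-s}.$$

Part (a) covers all targets and starting points simultaneously. Part (b) shows that a typical target has exactly this rate in the high-dimensional limit.

The best constant step for JC gives the factor $(\kappa-1)/(\kappa+1)$, so its limiting rate is
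$$s_{\rm JC}=\log\frac{1+\gamma}{2\sqrt\gamma}.$$
For RC, with the initialization in (b), let $s_{\rm RC}(\eta)=-\limsup_k\frac1{2k}\log\mathbb E[\mathcal E^k\mid X]$.

**Corollary 1 (GS vs. JC and RC).** Let $\gamma_*\ne\gamma$ solve $\gamma_*e^{-\gamma_*}=\gamma e^{-\gamma}$. Then
$$s_{\rm GS}:=s(\gamma,1)=\tfrac12\big(\sqrt\gamma-\sqrt{\gamma_*}\big)^2 .$$
For every $\gamma\ne1$ the following hold.

- **GS beats JC.** We have $s_{\rm GS}>s_{\rm JC}$. The ratio tends to $4$ as $\gamma\to1$.
- **GS beats RC.** There is $c_\gamma>0$ such that $s_{\rm RC}(1)\le s_{\rm GS}-c_\gamma$ with probability tending to one.
- **Relaxation does not change the order of RC.** For $\eta\in(0,2)$, $s_{\rm RC}(\eta)\le\eta\mu_-+o(1)$ in probability. If $\gamma<1$, then $s_{\rm GS}>2\mu_-$, so unit-step GS beats RC at every such step size.

**Remark 1 (Small steps).** As $\eta\to0$, the GS rate minus the JC rate at the same step equals $\frac{\eta^2}2\mu_-(1-\mu_-)+O(\eta^3)$. This is the cross-curvature criterion of Zhu et al. on the slowest eigenvector, where $g^\top(H-I)g=(\mu_--1)\|g\|^2$.

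### 4.2 Multi-Step Dynamics

The resolvent $(I-zT)^{-1}=\sum_kz^kT^k$ records all sweeps at once. We build it one coordinate at a time, and move $z$ so as to cancel the mean effect of each new coordinate. Let
$$h=\frac\gamma N,\qquad t_i=ih,\qquad z_i=\frac\beta\alpha e^{ut_i},\qquad \chi=\frac{e^{uh}-1}{u},\qquad Z(u)=z_N=\frac\beta\alpha e^{\gamma u}.$$

**Lemma 2 (Resolvent recursion).** Suppose $u\ne0$ and $\alpha\ne0$. Set $Y_0=0$ and
$$A_i=(\alpha I+Y_{i-1})\big(I-\chi(\beta I+Y_{i-1})\big)^{-1},\qquad B_i=A_i-uI,\qquad \hat Y_i=A_i-\alpha I, \tag{1}$$
$$Y_i=\underbrace{\hat Y_i}_{\text{inherited}}-\underbrace{c_i\,A_ix_ix_i^\top B_i}_{\text{forcing}},\qquad c_i=\frac1{1+x_i^\top\hat Y_ix_i}. \tag{2}$$
As long as these inverses exist, $I-z_iT_i$ is invertible and $Y_i=u(I-z_iT_i)^{-1}-\alpha I$.

The scalar $c_i$ accounts for all chains of cross-curvature terms through which an update of coordinate $i$ returns to its own gradient in later sweeps. Our parametrization keeps $c_i$ close to one. The increment $Y_i-Y_{i-1}$ is then close to $-A_i(x_ix_i^\top-I/n)B_i$, which has conditional mean zero. We will show that $\tau(Y_iY_i^*)$ follows the equation
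$$v'(t)=(|\alpha|^2+v)(|\beta|^2+v),\qquad v(0)=0. \tag{3}$$
Its lifetime is $t_*(u)$. For $u\in\mathcal D$ put $V(u)=v(\gamma)$, a continuous function of $u$. Let $\mathcal D'=\{u\in\mathcal D:\alpha\ne0\}$.

**Theorem 2 (Resolvent estimate).** Let Assumption 1 hold, let $\mathcal K\subset\mathcal D'$ be compact, and let $\nu,D>0$. For all large $n$ and each $u\in\mathcal K\setminus\{0\}$, the following holds with probability at least $1-n^{-D}$. The matrix $I-Z(u)T$ is invertible, and $Y=u(I-Z(u)T)^{-1}-\alpha I$ satisfies
$$\|Y\|\le n^\nu,\qquad|\tau(Y)|\le n^{-1/4},\qquad|\tau(YY^*)-V(u)|\le n^{-1/5}.$$

The next lemma identifies the largest disc covered by this estimate.

**Lemma 3 (Disc of convergence).** The map $Z$ is injective on $\mathcal D'$, and its image contains $\{|z|<e^s\}$. Its inverse $U$ on this disc is holomorphic. There are points $z_j$ in the disc with $|z_j|\to e^s$ and $V(U(z_j))\to\infty$.

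The limiting losses are the coefficients of the following series. For $0<\varrho<e^s$ with $\varrho\ne1$,
$$\sum_{k\ge0}\ell_k\varrho^{2k}=\frac1{2\pi}\int_0^{2\pi}K(\varrho e^{\mathrm i\varphi})\,d\varphi,\qquad K(z)=\frac{|\alpha|^2+V(u)}{|u|^2}\bigg|_{u=U(z)}-\frac{(1-\gamma)_+}{|1-z|^2}. \tag{4}$$

### 4.3 The Best Step Size

**Theorem 3 (The $\kappa^{3/4}$ law).** As $\gamma\to1$,
$$\sup_{0<\eta<2}s(\gamma,\eta)\sim\begin{cases}\frac89(1-\gamma)^{3/2}\sim\frac{64}9\kappa^{-3/4},&\gamma\uparrow1,\\[2pt] \frac23(\gamma-1)^{3/2}\sim\frac{16}3\kappa^{-3/4},&\gamma\downarrow1.\end{cases}$$
These rates are attained asymptotically by $\eta=2-\frac43\sqrt{1-\gamma}$ and $\eta=2-\frac23\sqrt{\gamma-1}$, respectively.

The advantage of GS over JC and RC is therefore unbounded: it is at least of order $\kappa^{1/4}$. Since $T$ is non-normal, its spectral radius could in principle be smaller than $e^{-s}$. The last theorem shows that this cannot improve the exponent.

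**Theorem 4 (Spectral lower bound).** Let Assumption 1 hold with $\gamma\ge\frac12$, and let $\eta\in(0,2)$. With probability tending to one,
$$\operatorname{spr}(T\Pi)>\exp\big(-8|1-\gamma|^{3/2}\big).$$

So no step size gives random least squares the order $\kappa^{-1/2}$ that SOR attains for consistently ordered matrices.

## 5 Comparison of the Rates

The table evaluates the formulas above and involves no simulation. Larger values mean faster convergence.

| $\gamma$ | JC, best step | RC, unit step (upper bound) | GS, unit step |
|---|---|---|---|
| $1/4$ | 0.223 | 0.250 | **0.614** |
| $1/2$ | 0.059 | 0.086 | **0.191** |
| $2$ | 0.059 | 0.172 | **0.302** |
| $4$ | 0.223 | 1.000 | **1.476** |
| $\gamma\to1$ | $2/\kappa$ | $4/\kappa$ | $8/\kappa$ |

All three rules use a constant step and no momentum. Momentum methods reach order $\kappa^{-1/2}$, and so are faster than tuned GS for large $\kappa$.

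## 6 Conclusion and Future Work

For isotropic random least squares, we answered the question of Sun and Ye with an exact rate. The cyclic order beats both simultaneous and independently sampled updates at every aspect ratio $\gamma\ne1$. Over-relaxation improves its dependence on the condition number from $\kappa$ to $\kappa^{3/4}$, and no further.

We have not proved that $\operatorname{spr}(T\Pi)$ converges to $e^{-s}$. We proved the upper bound, exactness of $s$ for the limiting loss, and the lower bound of Theorem 4. Correlated features and nonquadratic losses also remain open.

**AI use statement.** This paper was written by an AI system.

## References

- Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.
- H. Bercovici and D. Voiculescu. Lévy–Hinčin type theorems for multiplicative and additive free convolution. *Pacific J. Math.*, 1992.
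- B. Driver, B. Hall and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields*, 2022.
- P. Duren. *Univalent Functions*. Springer, 1983.
- M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo and N. Vanli. When cyclic coordinate descent outperforms randomized coordinate descent. *NeurIPS*, 2017.
- M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.
- D. Leventhal and A. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.
- V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik*, 1967.
- P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
- P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 2017.
- C. Paquette, K. Lee, F. Pedregosa and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021.
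- F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.
- B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality. *COLT*, 2012.
- P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021. arXiv:1604.07130.
- D. Young. *Iterative Solution of Large Linear Systems*. Academic Press, 1971.
- S. Zhu, J. Zeng, Z. Kou, Y. Tong and Y. Liu. Predicting block-coordinate performance via cross-curvature. arXiv preprint, September 2026.

## A Proofs of the Exact Identities

**Proof of Lemma 1.** Updating coordinate $i$ multiplies the residual by $I-\eta x_ix_i^\top$. This factor commutes with $\Pi$ and fixes $\ker\Pi$ pointwise. Since $\tilde g_i=g_i-\eta\sum_{j<i}H_{ij}\tilde g_j$, we have $g=(I+\eta L)\tilde g$. Using the cross-curvature identity $2\tilde g^\top L\tilde g=\tilde g^\top(H-I)\tilde g$,
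$$\|r\|^2-\|r-\eta X\tilde g\|^2=2\eta\,\tilde g^\top(I+\eta L)\tilde g-\eta^2\tilde g^\top H\tilde g=\eta(2-\eta)\|\tilde g\|^2 .$$
Finally, the excess loss equals $\frac12\|\Pi r\|^2$. ∎

**Proof of Lemma 2.** For $i=0$ we have $T_0=I$ and $u/(1-\beta/\alpha)=\alpha$.

Assume the claim for $i-1$, and put $G=\alpha I+Y_{i-1}$. Then $z_{i-1}T_{i-1}G=G-uI$, so
$$(I-z_iT_{i-1})G=G-e^{uh}(G-uI)=u\big(I-\chi(G-uI)\big).$$
Hence $A_i=u(I-z_iT_{i-1})^{-1}$ and $B_i=z_iT_{i-1}A_i$.

Next, $I-z_iT_i=(I-z_iT_{i-1})+\eta x_ix_i^\top z_iT_{i-1}$. Since $u/\eta+\beta=1$, the Sherman–Morrison denominator is
$$1+\frac\eta u\,x_i^\top B_ix_i=\frac\eta u\big(1+x_i^\top\hat Y_ix_i\big).$$
The Sherman–Morrison formula now gives $u(I-z_iT_i)^{-1}=A_i-c_iA_ix_ix_i^\top B_i$. ∎

## B Proof of the Resolvent Estimate

We may assume $\nu\le1/100$. Constants do not depend on $n$ or on $u\in\mathcal K\setminus\{0\}$. Matrix $O(\cdot)$ terms refer to the spectral norm. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $\mathbb E_{i-1}$ for expectation given $x_1,\dots,x_{i-1}$. Both $h$ and $\chi$ equal $1/n+O(n^{-2})$.

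### B.1 A stopped recursion

Run (1)–(2) with one modification: set $c_i=1$ whenever $|x_i^\top\hat Y_ix_i|>3n^{-1/4}$. Let $\sigma$ be the first index at which one of the bounds
$$\|Y_i\|\le n^\nu,\qquad|\tau(Y_i)|\le n^{-1/4},\qquad V_i:=\tau(Y_iY_i^*)\le1+\max_{\mathcal K}V \tag{B.1}$$
fails, and let $\sigma=N$ if there is none.

Consider a step $i\le\sigma$, and drop the index on $A,B,c,x$. The event $\{i\le\sigma\}$ and the matrices $A,B,\hat Y_i$ depend only on $x_1,\dots,x_{i-1}$. By (1), $\|A\|,\|B\|=O(n^\nu)$ and $\hat Y_i-Y_{i-1}=\chi A(\beta I+Y_{i-1})$. Therefore
$$\hat Y_i-Y_{i-1}=O(n^{2\nu-1}),\qquad \hat Y_i-Y_{i-1}=\tfrac1nAB+O(n^{3\nu-2}), \tag{B.2}$$
$$\tau(A^*A)=|\alpha|^2+V_{i-1}+O(n^{-1/4}),\qquad\tau(BB^*)=|\beta|^2+V_{i-1}+O(n^{-1/4}). \tag{B.3}$$
By (A2), $\|Ax\|^2$ and $\|B^*x\|^2$ differ from these two traces by $O(n^{2\nu-1/2})$ in every conditional $L^p$ norm. In particular, their conditional moments are bounded, and each is below a constant with overwhelming conditional probability.

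The modification ensures
$$|1-c|\le2\min\{|x^\top\hat Y_ix|,\ 3n^{-1/4}\}. \tag{B.4}$$
Put $J_i=-cAxx^\top B$ and $\Delta_i=Y_i-Y_{i-1}=(\hat Y_i-Y_{i-1})+J_i$. For unit vectors $a,b$, (A1) gives $\mathbb E|a^*x||x^\top b|\le1/n$. Hence
$$\mathbb E_{i-1}\Delta_i=A\,\mathbb E_{i-1}[(1-c)xx^\top]\,B+O(n^{3\nu-2})=O(n^{2\nu-5/4}). \tag{B.5}$$

### B.2 The two traces

The matrix $J_i$ has rank at most one and norm $O(n^{2\nu})$. With (B.2), this shows that $\tau(Y_i)$ and $V_i$ change by $O(n^{4\nu-1})$ per step. By Azuma's inequality, their martingale parts stay below $n^{-2/5}$ up to time $\sigma$ with overwhelming probability.

For the drift of $\tau(Y_i)$, use (B.5), (B.4), Cauchy–Schwarz and (A2):
$$|\mathbb E_{i-1}\tau(\Delta_i)|\le\frac2n\,\mathbb E_{i-1}\big[|x^\top\hat Y_ix|\,\|Ax\|\,\|B^*x\|\big]+O(n^{3\nu-2})\le\frac Cn\big(|\tau(Y_{i-1})|+n^{-1/2}\big).$$
Gronwall's inequality gives
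$$\max_{i\le\sigma}|\tau(Y_i)|=O(n^{-2/5}). \tag{B.6}$$

For the second trace,
$$V_i-V_{i-1}=2\operatorname{Re}\tau(Y_{i-1}^*\Delta_i)+\frac{|c|^2}n\|Ax\|^2\|B^*x\|^2+O(n^{4\nu-2}).$$
By (B.3)–(B.5) and the concentration of the two norms,
$$\mathbb E_{i-1}(V_i-V_{i-1})=h(|\alpha|^2+V_{i-1})(|\beta|^2+V_{i-1})+O(n^{4\nu-5/4}).$$
The right side of (3) is Lipschitz on the range allowed by (B.1). Gronwall's inequality therefore gives
$$\max_{i\le\sigma}|V_i-v(t_i)|=O(n^{4\nu-1/4})=o(n^{-1/5}). \tag{B.7}$$

### B.3 The operator norm

For a random matrix write $\|M\|_p=(\mathbb E\,\tau((M^*M)^{p/2}))^{1/p}$. We use the inequality of Junge and Xu (2003). For $p\ge2$ and matrix martingale differences $d_j$,
$$\Big\|\sum d_j\Big\|_p^2\le C_p'\bigg[\Big\|\sum\mathbb E_{j-1}d_jd_j^*\Big\|_{p/2}+\Big\|\sum\mathbb E_{j-1}d_j^*d_j\Big\|_{p/2}+\Big(\sum\|d_j\|_p^p\Big)^{2/p}\bigg],$$
where $C_p'$ depends only on $p$.

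Take $d_j=\mathbf 1_{\{j\le\sigma\}}(J_j-\mathbb E_{j-1}J_j)$. By (B.5),
$$Y_{i\wedge\sigma}=\sum_{j\le i}d_j+O(n^{2\nu-1/4}).$$
The only possibly nonzero singular value of $J_j$ is $|c|\|Ax\|\|B^*x\|$, which has bounded moments. So $\|d_j\|_p^p\le C/n$.

The quantity $\|B^*x\|^2$ is always $O(n^{2\nu})$, and is at most a constant with overwhelming probability. By (A1), $\mathbb E_{j-1}[\|B^*x\|^2xx^\top]\preceq(C/n)I$. Thus on $\{j\le\sigma\}$,
$$\mathbb E_{j-1}d_jd_j^*\preceq\mathbb E_{j-1}J_jJ_j^*\preceq\frac CnAA^*,\qquad\text{and likewise}\qquad\mathbb E_{j-1}d_j^*d_j\preceq\frac CnB^*B .$$
Both $A$ and $B$ equal $Y_{j-1}+O(1)$. The Junge–Xu inequality and the triangle inequality give
$$\|Y_{i\wedge\sigma}\|_p^2\le C+\frac Cn\sum_{j<i}\|Y_{j\wedge\sigma}\|_p^2 .$$
Hence $\|Y_\sigma\|_p\le C$, and Markov's inequality gives $\mathbb P(\|Y_\sigma\|>n^\nu)\le Cn^{1-p\nu}$. Here $p$ is any fixed number at least $2$.

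### B.4 Conclusion

By (B.6), (B.7) and Section B.3, all of (B.1) holds at time $\sigma$ with overwhelming probability. On that event $\sigma=N$.

For $i\le\sigma$, (A2) and (B.1) give $|x_i^\top\hat Y_ix_i|\le|\tau(\hat Y_i)|+n^{-1/4}\le3n^{-1/4}$ with overwhelming probability. So the modification is never used. Lemma 2 then identifies $Y_N$ with $Y$, which proves Theorem 2. ∎

## C Proof of the Main Theorem

Write $\varepsilon=1/\eta-1/2$. Then $\alpha=1-\varepsilon u+u/2$ and $\beta=1-\varepsilon u-u/2$. These have no common zero.

### C.1 Proof of Lemma 3

*Boundary values.* On $\partial\mathcal D$ we have $t_*=\gamma$. So $\alpha\beta\ne0$ there, and
$$\log\frac{|\alpha|^2}{|\beta|^2}=\gamma(|\alpha|^2-|\beta|^2)=2\gamma(\operatorname{Re}u-\varepsilon|u|^2).$$
Thus $\log|Z(u)|=\gamma\varepsilon|u|^2$ on $\partial\mathcal D$, and $\min_{\partial\mathcal D}|Z|=e^s$.

*Injectivity.* For $u\in\mathcal D'\setminus\{0\}$, Theorem 2 gives
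$$\tau\big((I-Z(u)T)^{-1}\big)\to\frac\alpha u=\frac1u+1-\frac1\eta\quad\text{in probability.} \tag{C.1}$$
So $Z(u)$ determines $u$. By the open mapping theorem, injectivity extends to all of $\mathcal D'$.

*The disc.* The set $Z(\mathcal D')$ is open and contains $Z(\eta)=0$. Suppose $u_j\in\mathcal D'$ and $Z(u_j)\to z$ with $|z|<e^s$. A limit point of $(u_j)$ can be neither a pole of $Z$ nor a point of $\partial\mathcal D$. So it lies in $\mathcal D'$, and $z\in Z(\mathcal D')$. By connectedness, $Z(\mathcal D')$ contains the disc.

*Blow-up.* Choose $u_*\in\partial\mathcal D$ such that $z_*=Z(u_*)$ has modulus $e^s$. Then $z_*\notin Z(\mathcal D')$. Otherwise, approaching $u_*$ from within $\mathcal D'$ and using continuity of $Z^{-1}$ would give $u_*=Z^{-1}(z_*)\in\mathcal D'$.

Let $z_j\to z_*$ inside the disc, and put $u_j=U(z_j)$. All limit points of $(u_j)$ lie on $\partial\mathcal D$. Hence
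$$\int_{V(u_j)}^\infty\frac{dv}{(|\alpha(u_j)|^2+v)(|\beta(u_j)|^2+v)}=t_*(u_j)-\gamma\to0 .$$
Since the $u_j$ are bounded, $V(u_j)\to\infty$. ∎

### C.2 Proof of Theorem 1(a)

We may assume $\nu<1$. Fix $\varrho$ with $\max(1,e^{s-\nu})<\varrho<e^s$, and let $\mathcal K=U(\{|z|\le\varrho\})$. Since $Z(0)=1$, we have $|Z(u)-1|\le C|u|$ on $\mathcal K$.

Apply Theorem 2, with $\nu/2$, at the $O(n^8)$ points of an $n^{-4}$-net of the set $\{|z|\le\varrho,\ |z-1|\ge n^{-2}\}$. With probability tending to one, every net point satisfies
$$\|(I-zT)^{-1}\|\le\frac{Cn^{\nu/2}}{|z-1|}. \tag{C.2}$$
Since $\|T\|\le1$, a Neumann series extends (C.2) to the whole set.

It remains to treat $|z-1|<n^{-2}$. Let $r$ be a unit vector in the range of $X$. By (A3), with probability tending to one, $\|X^\top r\|\ge c$ for all such $r$, and $\|L\|\le\|H\|_F\le C\sqrt n$. Lemma 1 gives
$$2\|(I-T)r\|\ge\|r\|^2-\|Tr\|^2=\eta(2-\eta)\|(I+\eta L)^{-1}X^\top r\|^2\ge c'/n.$$
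So $I-zT$ is invertible on the range of $X$ for these $z$ too.

Thus the resolvent restricted to that range is holomorphic on $|z|\le\varrho$. Cauchy's estimate on $|z|=\varrho$ gives $\|T^k\Pi\|\le Cn^{\nu/2}\varrho^{-k}$ for all $k$. ∎

### C.3 Proof of Theorem 1(b)

Let $\ell_{k,n}=\|T^k\Pi\|_F^2/n$. The vector $y$ satisfies (A2), so $2\mathcal E^k-\ell_{k,n}\to0$ in probability.

Fix $\varrho\in(0,e^s)$ with $\varrho\ne1$. The matrix $T$ is the identity on $\ker\Pi$, and $\tau(I-\Pi)\to(1-\gamma)_+$. Theorem 2 and a net as above give
$$\tfrac1n\|(I-zT)^{-1}\Pi\|_F^2\to K(z) \tag{C.3}$$
in probability, uniformly on $|z|=\varrho$. By (a) and Parseval's identity, $F_n(\varrho)=\sum_k\ell_{k,n}\varrho^{2k}$ converges in probability to the integral in (4).

Every subsequence has a further subsequence along which this convergence is almost sure for all rational $\varrho$ in that range. The coefficients are nonnegative, so Vitali's theorem applies. It shows that $\ell_{k,n}\to\ell_k$, where the constants $\ell_k$ satisfy (4). In particular, $\limsup\ell_k^{1/(2k)}\le e^{-s}$.

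Suppose this inequality were strict. Then $S=\sum_k\sqrt{\ell_k}\,e^{sk}$ is finite. For $|z|<e^s$ with $z\neq1$,
$$n^{-1/2}\|(I-zT)^{-1}\Pi\|_F\le\sum_k|z|^k\sqrt{\ell_{k,n}}\to\sum_k|z|^k\sqrt{\ell_k}\le S.$$
The limit is justified by the bound $\ell_{k,n}\le F_n(\varrho)\varrho^{-2k}$ with $\varrho>|z|$. By (C.3), $K(z)\le S^2$ throughout the disc. This contradicts the blow-up in Lemma 3. ∎

## D Proof of Corollary 1

### D.1 The unit-step rate

For $\eta=1$ we have $\alpha=1$ and $\beta=1-u$. The logarithmic mean of $\gamma$ and $\gamma_*$ is $1$. By homogeneity and monotonicity of that mean, $\mathcal D=\{|1-u|^2<\gamma_*/\gamma\}$. So $\operatorname{dist}(0,\partial\mathcal D)=|1-\sqrt{\gamma_*/\gamma}|$, which gives the formula.

### D.2 Comparison with JC

Let $a=\frac12(\gamma-\gamma_*)=\frac12\log(\gamma/\gamma_*)$. Then
$$\gamma=\frac{ae^a}{\sinh a},\qquad\gamma_*=\frac{ae^{-a}}{\sinh a},\qquad s_{\rm GS}=a\tanh\frac a2 .$$
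Since $1$ lies strictly between $\gamma$ and $\gamma_*$, we have $|\log\gamma|<2|a|$. Therefore
$$s_{\rm JC}=\log\cosh(\tfrac12\log\gamma)<\log\cosh a\le a\tanh(a/2).$$
For the last inequality, take $a>0$ and $t=\tanh(a/2)\le a/2$. The left derivative is $2t/(1+t^2)$, and the right derivative is $t+\frac a2(1-t^2)\ge t(2-t^2)\ge2t/(1+t^2)$.

As $\gamma\to1$, $\log\gamma\sim a$. So $s_{\rm GS}\sim a^2/2$ and $s_{\rm JC}\sim a^2/8$.

### D.3 Comparison with RC

Let $P$ be the product of $m$ randomly chosen factors $I-\eta x_ix_i^\top$, and let $W=XX^\top$. Expectations here are conditional on $X$. The expected excess loss is $\mathbb E\|P\Pi\|_F^2/(2n)$. By Jensen's inequality,
$$\mathbb E\|P\Pi\|_F^2\ge\|(I-\eta W/N)^m\Pi\|^2 .$$
Taking $m=kN$ and using (A3) gives $s_{\rm RC}(\eta)\le\eta\mu_-+o(1)$.

Write $\sqrt\gamma=1+b$ and $\sqrt{\gamma_*}=1+b_*$. Then $b$ and $b_*$ have opposite signs, $\mu_-=b^2$, and $s_{\rm GS}=\frac12(|b|+|b_*|)^2$. Also $\phi(b)=\phi(b_*)$, where
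$$\phi(b)=(1+b)^2-1-2\log(1+b)=b^2\Big(1+2\int_0^1\frac{t\,dt}{1+tb}\Big).$$
The ratio $\phi(b)/b^2$ is strictly decreasing on $(-1,\infty)$.

*Case $\gamma<1$.* Here $b<0<b_*$, so monotonicity gives $b_*>|b|$. Hence $s_{\rm GS}>2\mu_-$.

*Case $1<\gamma\le9$.* Here $0<b\le2$. With $c=\sqrt2-1$ we have $\phi(-2c)<3<\phi(2)$, and so
$$\frac{\phi(-cb)}{b^2}\le\frac{\phi(-2c)}4<\frac{\phi(2)}4\le\frac{\phi(b)}{b^2}.$$
Since $\phi$ decreases on $(-1,0)$, we get $|b_*|>cb$. Hence $s_{\rm GS}>\mu_-$.

*Case $\gamma>9$.* Take $\eta=1$ and $P_i=I-x_ix_i^\top$. With probability tending to one, $\Pi=I$. The map $\mathcal Q(M)=\frac1N\sum_iP_iMP_i$ is an average of orthogonal projections for the Frobenius inner product, so it is positive semidefinite. For symmetric $M\ne0$,
$$\|M\|^2\,\mathbb E\|P\|_F^2\ge\langle M,\mathcal Q^mM\rangle\ge\|M\|_F^2\bigg(\frac{\langle M,\mathcal QM\rangle}{\|M\|_F^2}\bigg)^m .$$
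Expanding, and applying Cauchy–Schwarz to $\sum_i(x_i^\top Mx_i)^2$, gives
$$\langle M,\mathcal QM\rangle\ge\operatorname{tr}M^2-\frac2N\operatorname{tr}(WM^2)+\frac{(\operatorname{tr}WM)^2}{N^2}.$$
The Marchenko–Pastur law holds under (A1)–(A2) (Bai and Zhou, 2008). With (A3), it shows that $\tau(W)$, $\tau(W^2)$ and $\tau(W^3)$ tend to $\gamma$, $\gamma+\gamma^2$ and $\gamma+3\gamma^2+\gamma^3$. Choosing $M=2I-W/\gamma$ yields
$$2s_{\rm RC}(1)\le\frac{2\tau(WM^2)-\tau(WM)^2/\gamma}{\tau(M^2)}+o(1)=\frac{\gamma^2+1}{\gamma+1}+o(1)\le\gamma-\frac45+o(1).$$
On the other hand, $\gamma_*\le\gamma e^{1-\gamma}$. So
$$2s_{\rm GS}\ge\gamma-2\gamma e^{(1-\gamma)/2}\ge\gamma-18e^{-4}>\gamma-\tfrac25 .$$
This completes the proof. ∎

## E Proofs for the Best Step Size

Let $\Lambda=1/t_*$, $d=\operatorname{dist}(0,\partial\mathcal D)$ and $\delta=|1-\gamma|$. Then $s=\gamma\varepsilon d^2$, $\Lambda(0)=1$ and $\mathcal D=\{\Lambda<1/\gamma\}$. The logarithmic mean lies between the geometric and arithmetic means, so
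$$\big|\Lambda(u)-|1-\varepsilon u|^2\big|\le|u|^2/4. \tag{E.1}$$
For fixed $\gamma$ and $\eta\to0$, this gives $\varepsilon d=|1-\gamma^{-1/2}|+O(\eta^2)$. Hence $s=\mu_-/\varepsilon+O(\eta^3)$. Subtracting the JC rate $-\log(1-\eta\mu_-)$ proves Remark 1.

### E.1 Proof of Theorem 3

Take any sequence of pairs $(\gamma,\eta)$ with $\gamma\to1$ from one side. Pass to a subsequence on which $\varepsilon/\sqrt\delta\to\lambda\in[0,\infty]$.

*Suppose $\lambda=\infty$.* At $u=\mp\delta/\varepsilon$, (E.1) gives $\Lambda=1\pm2\delta+o(\delta)$. One of these two points is in $\mathcal D$ and the other is not. So $d\le\delta/\varepsilon$, and $s\le\gamma\delta^2/\varepsilon=o(\delta^{3/2})$.

*Suppose $\lambda<\infty$.* Put $u=\sqrt\delta(\xi+\mathrm i\zeta)$. Locally uniformly in $(\xi,\zeta)$,
$$\frac{|\alpha|^2+|\beta|^2}2=1+\delta\Big(\frac{\xi^2+\zeta^2}4-2\lambda\xi\Big)+o(\delta),\qquad\frac{|\alpha|^2-|\beta|^2}2=\sqrt\delta\,\xi+O(\delta^{3/2}).$$
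For $m$ near $1$, the logarithmic mean of $m+w$ and $m-w$ is $m-w^2/(3m)+O(w^4)$. Therefore, locally uniformly,
$$\frac{\Lambda-1}\delta\to q(\xi,\zeta)=\frac{\zeta^2}4-\frac{\xi^2}{12}-2\lambda\xi .$$
The threshold $(1/\gamma-1)/\delta$ tends to $1$ if $\gamma<1$, and to $-1$ if $\gamma>1$. The function $q$ has no local extremum, so it crosses each of its level sets. Consequently $d^2/\delta$ tends to the squared distance $m_\lambda$ from the origin to the level set $\{q=1\}$ or $\{q=-1\}$, respectively. Thus $s/\delta^{3/2}\to\lambda m_\lambda$.

*The side $\gamma<1$.* On $\{q=1\}$,
$$\xi^2+\zeta^2=4+8\lambda\xi+\tfrac43\xi^2\ge4-12\lambda^2 .$$
If $\lambda^2\le4/21$, equality holds at $\xi=-3\lambda$, $\zeta^2=4-21\lambda^2$. Then $\lambda m_\lambda=4\lambda-12\lambda^3$, whose maximum is $8/9$, at $\lambda=1/3$.

If $\lambda^2>4/21$, the point $(-\frac3{5\lambda},0)$ has $q\ge\frac65-\frac{63}{400}>1$. So $\lambda m_\lambda\le\frac9{25\lambda}<\frac{9\sqrt{21}}{50}<\frac89$.

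*The side $\gamma>1$.* The nearest point of $\{q=-1\}$ is $(\xi,0)$, where $\xi>0$ solves $\xi^2/12+2\lambda\xi=1$. Then $\lambda m_\lambda=\frac\xi2(1-\xi^2/12)$. Its maximum is $2/3$, at $\xi=2$, which corresponds to $\lambda=1/6$.

Finally, $\eta=2-4\varepsilon+O(\varepsilon^2)$ and $\delta^{3/2}\sim8\kappa^{-3/4}$. These give the stated step sizes and constants. ∎

### E.2 Proof of Theorem 4

Let $R=8\delta^{3/2}$. Suppose that, along a subsequence, $\operatorname{spr}(T\Pi)\le e^{-R}$ with probability bounded away from zero.

*Extension of $U$.* On that event, the function $\sum_kz^k\tau(T^k\Pi)$ is holomorphic on $|z|<e^R$ and bounded by $(1-|z|e^{-R})^{-1}$. For each $|z|<1$, (C.1) shows that it converges in probability to
$$\frac1{U(z)}+1-\frac1\eta-\frac{(1-\gamma)_+}{1-z}.$$
By a diagonal argument, choose realizations in the event along which convergence holds at all rational $z\in(0,1)$. By Vitali's theorem, the limit extends holomorphically to $|z|<e^R$.

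So $U$ extends meromorphically to that disc, and the identity $\beta(U)e^{\gamma U}=z\,\alpha(U)$ persists. At a pole of $U$, the left side would have an essential singularity and the right side would not. Hence $U$ is holomorphic and satisfies $Z(U(z))=z$ on $|z|<e^R$. In particular, $U$ is injective there.

*Case $\gamma>1$.* We have $Z(0)=1$, $Z'(0)=\delta>0$ and $Z(\eta)=0$. So $Z$ attains its maximum on $[0,\eta]$ at an interior critical point $u_c$.

The function $U$ is real on $[0,e^R)$. It starts at $\eta$ and initially decreases. It never returns to $\eta$, because $Z(\eta)=0$. It never reaches $u_c$, because $Z'(U)U'=1$. Hence $e^R\le Z(u_c)$.

For $0\le u<\eta$, however,
$$\log Z(u)=\gamma u-2\operatorname{artanh}\frac{u}{2(1-\varepsilon u)}\le\delta u-\frac{u^3}{12}\le\frac43\delta^{3/2}<R .$$
This is a contradiction.

*Case $\frac12\le\gamma<1$.* Now $U(1)=0$ and $R<\pi$. Near $u=0$,
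$$\log Z(u)=-\delta u-\varepsilon u^2-\big(\varepsilon^2+\tfrac1{12}\big)u^3+O(u^4). \tag{E.2}$$
So $f(w)=-(\delta/R)\,U(e^{Rw})=w+a_2w^2+a_3w^3+\cdots$ is univalent on the unit disc. Every such function satisfies $|a_2|\le2$ and $|a_3-a_2^2|\le1$ (Duren, 1983, Chapter 2). The cubic coefficient of $f^{-1}$ is $2a_2^2-a_3$, so its modulus is at most $5$.

By (E.2), that coefficient equals
$$\big(\varepsilon^2+\tfrac1{12}\big)\frac{R^2}{\delta^3}\ge\frac{64}{12}>5 .$$
This contradiction completes the proof. ∎
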